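\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\Edg}{\mathsf{Edg}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\CPre}{\mathsf{CPre}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Diam}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Until}{\mathbin{\mathbf U}}
\newcommand{\one}{\mathbf 1}

\title{On the Succinctness of Game Structures for ATL}
\author{Claude}
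\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic ATL is interpreted over explicit Concurrent Game Structures (CGSs), implicit CGSs, and Alternating Transition Systems (ATSs). Laroussinie, Markey and Oreiby gave translations between these models. Three of them take exponential time, and it was left open whether their outputs have to be large. We determine the worst-case sizes, without any complexity assumption. Up to alternating bisimulation, an implicit CGS of size $n$ needs size $2^{\Theta(n)}$ as an ATS or as an explicit CGS, and an ATS of size $n$ needs size $2^{\Theta(\sqrt n)}$ as an explicit CGS. The first bound remains valid when the target may take intermediate steps and only has to preserve the ``Until'' objectives of single agents.

That bound comes from reading game structures as propositional proofs. With each unsatisfiable CNF we associate an ATL formula whose smallest explicit model is polynomially related in size to the shortest resolution refutation of the CNF. For ATSs the relation is quasi-polynomial, because every ATS with $N$ locations can be made turn-based with $N^{O(\log^2N)}$ locations, so that no coalition loses a next-free objective. If chance moves and a small error are allowed, and the number of rounds counts towards the cost, the gap between ATSs and explicit CGSs for these formulas grows to $2^{n^{\Omega(1)}}$.
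\end{abstract}

\section{Introduction}

\paragraph{Alternating-time temporal logic.}
Model checking decides whether a finite model of a system satisfies a temporal formula. When the system consists of several agents, the relevant properties describe what each group of agents can achieve against the others. The logic ATL~\cite{AHK02} expresses them with formulas such as $\Diam{A}\,\varphi\Until\psi$, which says that the coalition $A$ can bring about $\psi$ while maintaining $\varphi$.

\paragraph{Multi-agent models.}
The number of joint moves is exponential in the number of agents, so the way transitions are written down matters. An \emph{explicit} Concurrent Game Structure (CGS) lists the successor of every joint move~\cite{AHK02}. An \emph{implicit} CGS selects the successor with boolean formulas~\cite{JD05,LMO08}. In an \emph{Alternating Transition System} (ATS), each agent picks a set of locations, and the chosen sets always have exactly one common element~\cite{AHK98}.

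Laroussinie, Markey and Oreiby~\cite{LMO08} showed that ATL model checking is $\Delta_2^{\mathsf P}$-complete on ATSs and $\Delta_3^{\mathsf P}$-complete on implicit CGSs, whereas it is polynomial on explicit CGSs. They also translated each model into the other two, up to alternating bisimulation. Three of the six translations take exponential time, and none of these can be made polynomial unless the polynomial hierarchy collapses. As they point out~\cite[Section~4.1]{LMO08}, this argument does not bound the size of the result: a small equivalent structure might exist and merely be hard to find.

There is a second limitation. A modeller is free to spread one concurrent step over several rounds. A majority vote, for instance, has an exponential transition table, but it can be modelled with quadratically many locations by counting the ballots one at a time. To compare the models as description languages, one needs lower bounds that withstand such encodings.

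\paragraph{Our contributions.}
We approach both questions through proof complexity. With an unsatisfiable CNF $F$ we associate an ATL formula $\Phi_F$ with one agent per variable. It requires the system to name a clause, and it requires each agent to be able to exclude all clauses satisfied by a value of its choice. This formula has an implicit model of linear size. We show that its other models are refutations of $F$.
\begin{itemize}
\item The least size of an explicit CGS satisfying $\Phi_F$ is polynomially related to the least length of a resolution refutation of $F$ (Theorem~\ref{thm-res}).
\item Every ATS with $N$ locations, whatever the number of agents, can be replaced by a turn-based CGS with $N^{O(\log^2N)}$ locations in which every coalition keeps its next-free objectives (Theorem~\ref{thm-seq}). Hence ATS models of $\Phi_F$ correspond to resolution refutations up to a quasi-polynomial. Coalitions may gain objectives in this translation, and forbidding this costs $2^{n^{\Omega(1)}}$ for ATSs of size $n$ (Proposition~\ref{prop-clique}).
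\item There are implicit CGSs of size $n$ for which every ATS that preserves the ``Until'' objectives of single agents has $2^{\Omega(n)}$ locations, however many rounds and moves it uses (Theorem~\ref{thm-main}).
\item With a chance agent and a small error, every $\Phi_F$ is met by a polynomial ATS in polynomially many rounds. For some $F$, stochastic explicit CGSs with the same error need size or number of rounds $2^{|F|^{\Omega(1)}}$ (Theorem~\ref{thm-stoch}).
\end{itemize}
We then settle the sizes of the three exponential translations of~\cite{LMO08} (Theorem~\ref{thm-sizes}). The two that start from implicit CGSs cost $2^{\Theta(n)}$. The one from ATSs to explicit CGSs costs only $2^{\Theta(\sqrt n)}$. This gives a subexponential model-checking algorithm for ATSs, which is optimal under the Exponential Time Hypothesis.

\paragraph{Related works.}
The expressive power of ATSs and CGSs is compared in~\cite{GJ04,LMO08}. We know of no earlier unconditional lower bound for translations into ATSs.

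Resolution is classically viewed as a search for a falsified clause~\cite{LNNW95,Pud00}. In that view the nodes of the search graph come labelled with clauses. Here the graph is an arbitrary game, possibly concurrent and cyclic, and the clauses are recovered from the winning regions of the agents.

One step of an ATS partitions the joint moves into boxes. With two moves per agent, such a partition is an unsatisfiable \emph{hitting formula}~\cite{PS23}. Filmus, Hirsch, Riazanov, Smal and Vinyals~\cite{FHRSV24} made these formulas into a static proof system and simulated it quasi-polynomially by tree-like resolution. This is the closest earlier work. Theorem~\ref{thm-seq} extends their simulation to arbitrary sets of moves, by combining an inequality of Alon, Bohman, Holzman and Kleitman~\cite{ABHK02} with a recursion in the style of~\cite{AUY83,EH89}.

The loss in that simulation is too large to give a $2^{\Omega(n)}$ bound. Theorem~\ref{thm-main} is therefore proved directly, with three known tools: parity formulas on expanders~\cite{Urq87}, the linear functional of Grigoriev~\cite{Gri01}, and the random restriction of XOR-substituted formulas due to Alekhnovich and Razborov (see~\cite{BS09}). Theorem~\ref{thm-stoch} and Proposition~\ref{prop-clique} are reductions to lower bounds from~\cite{FHL16} and~\cite{AB87}.

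\paragraph{Plan of the paper.}
Section~\ref{sec-defs} fixes the definitions. Section~\ref{sec-proofs} relates game structures to refutations and proves the main lower bound. Section~\ref{sec-sizes} determines the sizes of the translations.

\section{Definitions}\label{sec-defs}

All structures are finite, and $\log$ is the logarithm in base $2$.

\subsection{Concurrent Game Structures}

\begin{definition}
A \emph{CGS} consists of a set $\Agt$ of agents, a set $\Loc$ of locations labelled with atomic propositions, a non-empty set $\Mov(\ell,A_i)$ of moves for each location $\ell$ and agent $A_i$, and a transition function $\Edg$. A \emph{profile} at $\ell$ is a choice $m$ of one move per agent, and it leads to the location $\Edg(\ell,m)$.

The CGS is \emph{explicit} if $\Edg$ is given by a table with one entry for each location and profile. It is \emph{implicit} if each location carries a list $((\varphi_1,\ell_1),\dots,(\varphi_r,\ell_r))$, where the guards $\varphi_j$ are boolean combinations of tests ``$A_i$ plays $c$'' and $\varphi_r=\top$. A profile then leads to the location attached to the first guard that it satisfies.
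\end{definition}

An agent is \emph{active} at $\ell$ if it has at least two moves there. We write $e(\ell)$ for the number of profiles at $\ell$, so that at most $\log e(\ell)$ agents are active. A CGS is \emph{turn-based} if at most one agent is active at each location.

\subsection{Alternating Transition Systems}

\begin{definition}
An \emph{ATS} is a CGS in which every move is a set of locations, the moves of any profile have exactly one common element, and the profile leads to that element.
\end{definition}

A turn-based CGS can be written as an ATS on the same locations: the active agent picks a singleton, and the only move of each other agent is the set of all successors.

The \emph{size} of a structure is $|\Agt|+|\Loc|$ plus the size of its transitions. The latter is $\sum_\ell e(\ell)$ for an explicit CGS, the total number of tests and connectives in the guards for an implicit CGS, and the sum of the cardinalities of all moves for an ATS. These are the measures of~\cite{LMO08}, with the number of agents added.

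\subsection{Objectives, bisimulation and implementation}

For a coalition $A\subseteq\Agt$ and a joint move $m$ of $A$, let $\Next(\ell,A,m)$ be the set of locations reached from $\ell$ by the profiles that extend $m$. Let $\CPre(A,S)$ be the set of locations $\ell$ such that $\Next(\ell,A,m)\subseteq S$ for some $m$. A strategy maps finite sequences of locations to moves. For an LTL formula $\varphi$, we have $\ell\models\Diam A\varphi$ if the members of $A$ have strategies all of whose outcomes from $\ell$ satisfy $\varphi$.

We use the usual fixpoint description of ``Until''~\cite{AHK02}. Let $[\varphi]$ denote the set of locations satisfying a propositional formula $\varphi$, and put
\begin{equation}\label{eq-until}
W^0=[\psi],\qquad W^{t+1}=[\psi]\cup\bigl([\varphi]\cap\CPre(A,W^t)\bigr).
\end{equation}
In a structure with $N$ locations, $\ell\models\Diam A\varphi\Until\psi$ if and only if $\ell\in W^N$.

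An \emph{alternating bisimulation} relates locations with equal labels, subject to the following condition. At related locations, every joint move $m$ of a coalition on either side is matched by a joint move $m'$ of that coalition on the other side, such that each successor allowed by $m'$ is related to some successor allowed by $m$. Related locations satisfy the same formulas of ATL and ATL$^*$~\cite{AHKV98}. To allow intermediate steps, we also use a much weaker notion.

\begin{definition}
A location $\ell'$ \emph{implements} a location $\ell$ if $\ell\models\Diam A\varphi$ implies $\ell'\models\Diam A\varphi$, for every coalition $A$ and every LTL formula $\varphi$ without the ``Next'' modality.
\end{definition}

\subsection{Refutations}

A \emph{literal} over the variables $x_1,\dots,x_k$ is a pair $(i,b)$, read as ``$x_i=b$''. A \emph{clause} is a set of literals, read as their disjunction. Throughout, $F=C_1\wedge\dots\wedge C_r$ is an unsatisfiable CNF in which all $k$ variables occur and no clause is empty or tautological. We write $|F|=\sum_j|C_j|$.

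A \emph{resolution refutation} of $F$ is a sequence of clauses ending with the empty clause. Each of them is a clause of $F$, or a superset of an earlier clause (a \emph{weakening}), or a \emph{resolvent} $(D_0\setminus\{(i,0)\})\cup(D_1\setminus\{(i,1)\})$ of two earlier clauses $D_0$ and $D_1$. The least length of such a sequence is $\Res(F)$.

A \emph{subcube} of $\{0,1\}^k$ is a product of $k$ subsets of $\{0,1\}$. It may be empty. A non-empty subcube $K$ is the set of falsifying assignments of a unique clause $D(K)$, and $K\subseteq K'$ holds if and only if $D(K)\supseteq D(K')$.

\section{Game structures as refutations}\label{sec-proofs}

Given $F$, we take an agent $A_i$ for each variable $x_i$ and an atomic proposition $p_j$ for each clause $C_j$. Let $\fin=\bigvee_jp_j$. For a literal $\lambda$, let $\bad_\lambda$ be the disjunction of the $p_j$ with $\lambda\in C_j$. We define
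\[
\Phi_F\;=\;\bigwedge_{\lambda=(i,b)}\Diam{A_i}\;(\neg\fin)\Until(\fin\wedge\neg\bad_\lambda).
\]

This formula has a small implicit model $\mathcal C_F$. At its initial location, each $A_i$ picks a value for $x_i$. The play moves to a location $\ell_j$, where $C_j$ is the first falsified clause. The location $\ell_j$ is labelled with $p_j$ and carries a self-loop. The guards are the negated clauses, and the last one can be replaced by $\top$ because $F$ is unsatisfiable. By playing $b$, agent $A_i$ excludes every clause that contains $(i,b)$. So $\mathcal C_F$ satisfies $\Phi_F$ and has size $O(|F|)$. Every implementation of its initial location satisfies $\Phi_F$ as well.

\begin{remark}
These formulas describe the individual abilities in any one-step game with two moves per agent. For each possible outcome $j$, let $C_j$ be the set of pairs $(i,b)$ such that move $b$ of $A_i$ excludes $j$. Every profile falsifies the clause of its own outcome, so the resulting CNF is unsatisfiable. (An empty clause arises only if some outcome cannot be excluded by any single agent.)
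\end{remark}

Now let $\mathcal S$ be any CGS with $N$ locations that satisfies $\Phi_F$ at a location $\ell_0$. It may have cycles, and it may have further agents besides $A_1,\dots,A_k$. Let $W^t_\lambda$ be the sets~\eqref{eq-until} for the conjunct of $\Phi_F$ indexed by $\lambda$. For $0\le t\le N$, define the subcube
\[
K(\ell,t)=\bigl\{x\in\{0,1\}^k \bigm| \ell\in W^t_{(i,x_i)}\text{ for all }i\le k\bigr\}.
\]
Call the pair $(\ell,t)$ \emph{final} if $\ell\models\fin$ or $t=0$.

Suppose that $(\ell,t)$ is not final. For each $\lambda=(i,b)$ with $\ell\in W^t_\lambda$, fix a move $m_\lambda$ of $A_i$ with $\Next(\ell,\{A_i\},m_\lambda)\subseteq W_\lambda^{t-1}$. Fix also one move for each further agent. For $x\in K(\ell,t)$, let $\sigma_{\ell,t}(x)$ be the successor of $\ell$ obtained when each $A_i$ plays $m_{(i,x_i)}$.

\begin{lemma}\label{lem-cubes}
The subcubes $K(\ell,t)$ have the following properties:
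\begin{enumerate}
\item[(a)] $K(\ell_0,N)=\{0,1\}^k$;
\item[(b)] if $(\ell,t)$ is final, some clause of $F$ is falsified by all points of $K(\ell,t)$;
\item[(c)] if $(\ell,t)$ is not final, every $x\in K(\ell,t)$ belongs to $K(\sigma_{\ell,t}(x),t-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) restates $\ell_0\models\Phi_F$. For (b), suppose first that $\ell$ is labelled with $p_j$. Then $\ell\in W^t_\lambda$ requires $\ell\not\models\bad_\lambda$, hence $\lambda\notin C_j$. So no point of $K(\ell,t)$ makes a literal of $C_j$ true. If instead $t=0$ and $\ell\not\models\fin$, then $K(\ell,t)$ is empty. For (c), the choice of $m_{(i,x_i)}$ gives $\sigma_{\ell,t}(x)\in W^{t-1}_{(i,x_i)}$ for every $i$.
\end{proof}

\subsection{Explicit CGSs and resolution}

\begin{proposition}\label{prop-res-upper}
$\Phi_F$ has a turn-based model with $\Res(F)$ locations and at most two profiles at each location.
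\end{proposition}

\begin{proof}
The locations are the lines of a shortest refutation, and the initial location is the last line. A line introduced as the clause $C_j$ of $F$ is labelled with $p_j$ and carries a self-loop. The other lines have no label. A weakening leads to its premise. At a resolvent of $D_0$ and $D_1$ on $x_i$, agent $A_i$ is active, and its move $b$ leads to $D_{1-b}$.

Every play goes to earlier and earlier lines until it reaches a clause of $F$. Suppose that $A_i$ always plays $b$. A step adds no literal to the current clause, except possibly one on the variable being resolved. When that variable is $x_i$, this literal is $(i,1-b)$. The play starts at the empty clause, so the clause it reaches does not contain $(i,b)$.
\end{proof}

The converse holds for all explicit CGSs, turn-based or not.

\begin{proposition}\label{prop-res-lower}
If a CGS with $N$ locations satisfies $\Phi_F$, then $\Res(F)\le2(N+1)\sum_\ell e(\ell)$.
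\end{proposition}

\begin{proof}
By induction on $t$, we derive $D(K(\ell,t))$ for every non-empty $K(\ell,t)$, using at most $2e(\ell)$ new lines. If $(\ell,t)$ is final, this clause is a weakening of a clause of $F$, by Lemma~\ref{lem-cubes}(b).

Otherwise, let $I$ be the set of indices $i$ such that $A_i$ is active at $\ell$ and $x_i$ is not fixed in $K(\ell,t)$. Fixing these variables splits $K(\ell,t)$ into $2^{|I|}\le e(\ell)$ subcubes. On each such subcube $K'$, the function $\sigma_{\ell,t}$ has a constant value $q$. Lemma~\ref{lem-cubes}(c) gives $K'\subseteq K(q,t-1)$, so $D(K')$ is a weakening of a clause that has already been derived. From the clauses $D(K')$, we obtain $D(K(\ell,t))$ in $2^{|I|}-1$ resolution steps.

By Lemma~\ref{lem-cubes}(a), the clause $D(K(\ell_0,N))$ is empty.
\end{proof}

The two propositions give:

\begin{theorem}\label{thm-res}
Let $n$ be the least size of an explicit CGS satisfying $\Phi_F$. Then
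\[
\sqrt{\Res(F)/2}\;\le\;n\;\le\;3\Res(F)+k .
\]
The same bounds hold for turn-based explicit CGSs.
\end{theorem}

\subsection{Making ATSs turn-based}

A small ATS can have exponentially many profiles, so Proposition~\ref{prop-res-lower} does not apply to it directly. We first remove the concurrency.

Fix a location of an ATS, and a non-empty set $M_i$ of moves for each agent $A_i$. A location is \emph{live} if some profile in $\prod_iM_i$ leads to it. Equivalently, every $M_i$ has a move that contains it. For a live location $q$, let $I(q)$ be the set of indices $i$ such that some move in $M_i$ omits $q$. The next lemma is the parity argument of~\cite{ABHK02}.

\begin{lemma}\label{lem-kraft}
If $Q$ is the set of live locations, then $|I(q)|\le\log|Q|$ for some $q\in Q$.
\end{lemma}

\begin{proof}
For each $i$ independently, choose $X_i$ uniformly among the subsets of $M_i$ of odd cardinality. The set $\prod_iX_i$ has odd cardinality. Hence, for some $q\in Q$, the number of its profiles that lead to $q$ is odd. This number is $\prod_i|\{m\in X_i\mid q\in m\}|$.

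For $i\notin I(q)$, the $i$-th factor is always odd. For $i\in I(q)$, it is odd with probability $1/2$. Indeed, its parity changes when we toggle the membership in $X_i$ of one fixed move containing $q$ and one fixed move omitting $q$. The union bound gives $\sum_{q\in Q}2^{-|I(q)|}\ge1$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm-seq}
For every ATS with $N\ge2$ locations, there is a turn-based CGS with $N^{O(\log^2N)}$ locations, and at most two profiles at each, in which every location of the ATS has an implementation.
\end{theorem}

\begin{proof}
We replace each location $\ell$ by a tree of questions, all of whose inner nodes are labelled like $\ell$. A node carries sets $(M_i)_i$ as above, starting with all moves at the root. Let $Q$ be its set of live locations. If $Q=\{q\}$, the node is a leaf, and it is identified with the root of the tree of $q$. (If this happens at the root, we keep the root, with the label of $\ell$ and a single transition.)

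Otherwise, take $q$ from Lemma~\ref{lem-kraft}. For each $q'\in Q\setminus\{q\}$ there is an index $i$ such that no move in $M_i$ contains both $q$ and $q'$, since no profile has two common elements. As $q'$ is live, some move in $M_i$ contains $q'$ and thus omits $q$, so $i\in I(q)$. Hence one index $i\in I(q)$ serves for at least $(|Q|-1)/\log N$ locations $q'$. We make $A_i$ active at this node. Its answer \emph{yes} restricts $M_i$ to the moves that contain $q$, and its answer \emph{no} restricts $M_i$ to the other moves. Both sets are non-empty.

Either answer removes a live location, so a branch has fewer than $N$ answers. An answer \emph{yes} multiplies $|Q|-1$ by at most $1-1/\log N$, so a branch has at most $y=\lceil\log N\cdot\ln N\rceil$ such answers. Each tree therefore has at most $N^{y+1}$ nodes.

Consider strategies for a coalition $A$ in the ATS. In the new structure, the members of $A$ apply these strategies to the sequence of roots visited so far, obtain a joint move $m$, and answer all questions in the current tree truthfully for $m$. The move of each member $A_i$ then stays in $M_i$, so the leaf that is reached lies in $\Next(\ell,A,m)$. Each tree is left after finitely many steps. Every new outcome thus has the same sequence of labels as an outcome in the ATS, up to finite repetitions of letters. Formulas without ``Next'' are insensitive to such repetitions.
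\end{proof}

With Propositions~\ref{prop-res-upper} and~\ref{prop-res-lower}, this yields:

\begin{corollary}\label{cor-ats-res}
If $N$ is the least number of locations of an ATS satisfying $\Phi_F$, then $N\le\Res(F)\le N^{O(\log^2N)}$.
\end{corollary}

\begin{remark}\label{rem-majority}
Apply Lemma~\ref{lem-kraft} with all moves available. The agents indexed by $I(q)$ can force the successor $q$. So at a location with $N$ successors, some coalition of at most $\log N$ agents can dictate the next location. It follows that an ATS bisimilar to a majority vote among $2c+1$ agents has at least $2^{c+1}$ locations. This simple bound disappears when intermediate steps are allowed.
\end{remark}

\subsection{An optimal lower bound for ATSs}

Corollary~\ref{cor-ats-res} can give at best a lower bound of $2^{\Omega(|F|^{1/3})}$. To reach $2^{\Omega(|F|)}$, we use the fact that a step of an ATS is a linear identity between indicator functions of subcubes.

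There is a constant $h>0$ such that, for every large even number of vertices, some $3$-regular graph $(V,E)$ satisfies
\[
|\partial U|\ge h|U|\qquad\text{for all }U\subseteq V\text{ with }|U|\le|V|/2,
\]
where $\partial U$ is the set of edges with exactly one end in $U$ (see~\cite{HLW06}). Fix such a graph and a function $c\colon V\to\{0,1\}$ with odd sum. Take two variables $y_e$ and $z_e$ for each edge $e$. Let $F$ express the equations
\[
\bigoplus_{e\ni v}(y_e\oplus z_e)=c(v)\qquad(v\in V),
\]
with $32$ clauses of $6$ literals for each vertex. Summing the equations shows that $F$ is unsatisfiable, and $|F|=O(|V|)$.

Let $d=\lfloor h|V|/4\rfloor$. A subcube of $\{0,1\}^E$ is \emph{narrow} if it is empty or fixes at most $d$ coordinates. A point $u\in\{0,1\}^E$ \emph{violates} the vertex $v$ if $\bigoplus_{e\ni v}u_e\ne c(v)$. The following functional is that of~\cite{Gri01}.

\begin{lemma}\label{lem-functional}
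There is a linear functional $L$ on the real functions on $\{0,1\}^E$ such that $L(1)=1$ and, for all narrow subcubes $P$ and $P'$:
\begin{enumerate}
\item[(a)] if some vertex is violated by all points of $P$, then $L(\one_P)=0$;
\item[(b)] if $P'\subseteq P$ and $L(\one_P)=0$, then $L(\one_{P'})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\chi_D(u)=(-1)^{\sum_{e\in D}u_e}$, for $D\subseteq E$, form a basis. Call $U\subseteq V$ \emph{small} if $|U|\le|V|/4$, and write $c(U)=\sum_{v\in U}c(v)$. Since $\partial(U\mathbin\triangle U')=\partial U\mathbin\triangle\partial U'$, expansion shows that distinct small sets have distinct boundaries. We may therefore put $L(\chi_{\partial U})=(-1)^{c(U)}$ for small $U$, and $L(\chi_D)=0$ for all other $D$. Taking $U=\emptyset$ gives $L(1)=1$.

Both claims are trivial for empty subcubes. Let $P$ fix a set $D$ of at most $d$ coordinates to values $a\in\{0,1\}^D$. From $\one_P=2^{-|D|}\sum_{D'\subseteq D}\chi_{D'}(a)\chi_{D'}$ we get
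\[
L(\one_P)=2^{-|D|}\sum_{U\in\mathcal U}(-1)^{c(U)}\chi_{\partial U}(a),
\qquad\text{where }\mathcal U=\{U\text{ small}\mid\partial U\subseteq D\}.
\]
If $U,U'\in\mathcal U$, then $|U\mathbin\triangle U'|\le|V|/2$, so $h|U\mathbin\triangle U'|\le|D|\le h|V|/4$. Thus $\mathcal U$ is a group under symmetric difference. The summand is a character of this group. Hence $L(\one_P)=0$ if and only if some summand equals $-1$.

In case (a), $P$ must fix the three edges at the violated vertex $v$. So $\{v\}\in\mathcal U$, and its summand is $-1$. In case (b), $P'$ fixes the coordinates in $D$ to the same values as $P$. So a summand $-1$ for $P$ also occurs for $P'$.
\end{proof}

\begin{proposition}\label{prop-main}
For this formula $F$, every ATS with $N$ locations that satisfies $\Phi_F$ has $3N^3\ge(4/3)^d$.
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lem-cubes}. For a non-final pair $(\ell,t)$ and a location $q$, let
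\[
B(\ell,t,q)=\{x\in K(\ell,t)\mid\sigma_{\ell,t}(x)=q\}.
\]
In an ATS, $\sigma_{\ell,t}(x)=q$ holds exactly when $q$ belongs to each move $m_{(i,x_i)}$ and to the fixed moves of the further agents. Each of these conditions involves at most one coordinate of $x$, so $B(\ell,t,q)$ is a subcube. Together with Lemma~\ref{lem-cubes}(c), we have
\begin{equation}\label{eq-split}
\one_{K(\ell,t)}=\sum_q\one_{B(\ell,t,q)}
\qquad\text{and}\qquad
B(\ell,t,q)\subseteq K(q,t-1).
\end{equation}
There are at most $N(N+1)+N^3\le3N^3$ subcubes of the forms $K(\ell,t)$ and $B(\ell,t,q)$. Suppose that $3N^3<(4/3)^d$.

For each edge $e$ independently, choose one of the variables $y_e,z_e$ and a value for it, uniformly at random. These choices define a map $\iota$ from $\{0,1\}^E$ to assignments of $F$: in $\iota(u)$, the chosen variable has its chosen value, and the other one is set so that $y_e\oplus z_e=u_e$. The map acts edge by edge, so the preimage $K^\iota=\iota^{-1}(K)$ of a subcube $K$ is a subcube.

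Say that a non-empty $K$ \emph{touches} $e$ if it fixes $y_e$ or $z_e$. If $K$ touches at most $d$ edges, then $K^\iota$ is narrow. Each touched edge makes $K^\iota$ empty with probability at least $1/4$, independently of the others. So if $K$ touches more than $d$ edges, then $K^\iota$ is non-empty with probability at most $(3/4)^d$. By the union bound, we can fix $\iota$ so that all subcubes $K(\ell,t)^\iota$ and $B(\ell,t,q)^\iota$ are narrow.

We show by induction on $t$ that $L(\one_{K(\ell,t)^\iota})=0$ for all $\ell$. If $(\ell,t)$ is final, all points of $K(\ell,t)$ falsify one clause, which belongs to the equation of some vertex $v$. Then all points of $K(\ell,t)^\iota$ violate $v$, and Lemma~\ref{lem-functional}(a) applies. If $(\ell,t)$ is not final, we take preimages in~\eqref{eq-split}. The induction hypothesis and Lemma~\ref{lem-functional}(b) give $L(\one_{B(\ell,t,q)^\iota})=0$ for every $q$, and the claim follows by linearity.

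But $K(\ell_0,N)^\iota$ is the whole cube, and $L(1)=1$. This is a contradiction.
\end{proof}

Since $\mathcal C_F$ has size $O(|V|)$ and $d=\Omega(|V|)$, we obtain:

\begin{theorem}\label{thm-main}
For every large $n$, there is an implicit CGS of size at most $n$ with a location $\ell$ such that every ATS containing an implementation of $\ell$ has $2^{\Omega(n)}$ locations. This holds even if the ATS may have further agents and only has to preserve the formulas $\Diam{A_i}\varphi\Until\psi$ with a single agent $A_i$ and propositional $\varphi$ and $\psi$.
\end{theorem}

\subsection{Beyond deterministic structures}

The comparison changes when randomness is available. In an \emph{ATS with chance}, one additional agent picks its move uniformly at random in each round, at the same time as the others. In a \emph{stochastic explicit CGS}, each table entry is an arbitrary probability distribution on locations, and still counts as one unit of size. In both models, strategies map sequences of locations to distributions on moves.

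\begin{definition}
A location \emph{meets $\Phi_F$ in $T$ rounds with error $\varepsilon$} if, for each literal $\lambda=(i,b)$, agent $A_i$ has a strategy with the following property. Against all strategies of the other agents (chance excepted), with probability at least $1-\varepsilon$, the play reaches a location satisfying $\fin$ within $T$ rounds, and the first such location does not satisfy $\bad_\lambda$.
\end{definition}

\begin{proposition}\label{prop-chance}
For every $F$, there is an ATS with chance, of size polynomial in $|F|$, that meets $\Phi_F$ in $\lceil r\ln(1/\varepsilon)\rceil$ rounds with error $\varepsilon$, for all $0<\varepsilon<1$.
\end{proposition}

\begin{proof}
Order the literals of each clause. For $1\le a\le|C_j|+1$, let $P_{j,a}$ be the subcube on which the first $a-1$ literals of $C_j$ are false and the $a$-th one, if it exists, is true. For each $j$, these subcubes partition $\{0,1\}^k$.

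The locations are an initial one and the pairs $(j,a)$. The location $(j,|C_j|+1)$ is labelled with $p_j$ and carries a self-loop. At every other location, move $j$ of chance is the set of all pairs $(j,a)$, and move $b$ of $A_i$ is the set of pairs $(j,a)$ such that $P_{j,a}$ has a point with $x_i=b$. When chance plays $j$ and the agents play $x$, the only common element is the pair $(j,a)$ with $x\in P_{j,a}$.

Every $x$ falsifies some clause. So each round reaches $\fin$ with probability at least $1/r$, whatever the agents do. If $A_i$ always plays $b$, the play never reaches $\bad_{(i,b)}$. The error after $T$ rounds is at most $(1-1/r)^T$.
\end{proof}

For explicit structures we again extract a refutation, now in a stronger system. A \emph{semantic cutting planes refutation} of $F$ is a sequence of linear inequalities, the last of which has no solution in $\{0,1\}^k$. Each inequality either expresses a clause of $F$ or follows over $\{0,1\}^k$ from at most two earlier ones. Real coefficients may be allowed, since every real inequality is equivalent over $\{0,1\}^k$ to an integer one. Filmus, Hrube\v s and Lauria~\cite{FHL16}, extending~\cite{Pud97}, proved that for some $\delta>0$ there are infinitely many unsatisfiable CNFs $F$ that require $2^{|F|^\delta}$ lines in this system.

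\begin{proposition}\label{prop-cp}
If a stochastic explicit CGS of size $n$ meets $\Phi_F$ in $T\ge1$ rounds with error $\varepsilon<1/k$, then $F$ has a semantic cutting planes refutation with $O(|F|+Tn^2)$ lines.
\end{proposition}

\begin{proof}
For $\lambda=(i,b)$, define the \emph{risk} $\rho_\lambda(\ell,t)$ as follows. If $(\ell,t)$ is final, it is $0$ when $\ell\models\fin\wedge\neg\bad_\lambda$, and $1$ otherwise. If $(\ell,t)$ is not final, then
\[
\rho_\lambda(\ell,t)=\min_\xi\max_m\ \mathbb E\bigl[\rho_\lambda(q,t-1)\bigr],
\]
where $\xi$ is a distribution on the moves of $A_i$, $m$ is a joint move of the other agents, and $q$ is the resulting random successor. Against any given strategy of $A_i$, the others can make it fail with probability at least $\rho_\lambda(\ell,t)$ by choosing a maximizing $m$ in each round. So $\rho_\lambda(\ell_0,T)\le\varepsilon$ at the initial location $\ell_0$.

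The function $f_{\ell,t}(x)=\sum_i\rho_{(i,x_i)}(\ell,t)$ is affine and non-negative on $\{0,1\}^k$. We derive the inequalities $f_{\ell,t}\ge1$ by induction on $t$. This gives a refutation, because $f_{\ell_0,T}\le k\varepsilon<1$ everywhere.

If $\ell$ is labelled with $p_j$, all literals of $C_j$ have risk $1$, so $f_{\ell,t}\ge1$ follows from $C_j$. At the other final pairs, $f_{\ell,t}=k\ge1$.

Let $(\ell,t)$ be non-final. Given $x$, let each $A_i$ independently play a fixed minimizing distribution for $(i,x_i)$, and let any further agents play fixed moves. The distribution of the successor depends only on the restriction $\alpha$ of $x$ to the variables of the active agents. Call it $\pi_\alpha$. Each agent faces a mixture of joint moves of the others, so its expected risk does not increase. Summing over the agents gives
\[
\sum_q\pi_\alpha(q)\,f_{q,t-1}(x)\le f_{\ell,t}(x)\qquad\text{for all $x$ extending $\alpha$.}
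\]
For each $\alpha$, we derive $\sum_q\pi_\alpha(q)f_{q,t-1}\ge1$ in at most $n$ lines, adding one term at a time. For a partial assignment $\beta$, let $\Delta_\beta(x)$ be the number of variables on which $x$ differs from $\beta$. This is an affine function of $x$. The last line implies $f_{\ell,t}+\Delta_\alpha\ge1$.

Finally, if $\beta_0$ and $\beta_1$ are the two extensions of $\beta$ to one more variable, then $f_{\ell,t}+\Delta_\beta\ge1$ follows from the corresponding inequalities for $\beta_0$ and $\beta_1$. Removing the variables one by one, we reach $f_{\ell,t}\ge1$. There are at most $e(\ell)$ assignments $\alpha$, so the pair $(\ell,t)$ takes at most $(n+2)\,e(\ell)$ lines.
\end{proof}

Combining the two propositions with the lower bound of~\cite{FHL16}, we get:

\begin{theorem}\label{thm-stoch}
There is an infinite family of CNFs $F$ for which the following holds, with error $1/(k+1)$, where $k$ is the number of variables of $F$:
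\begin{itemize}
\item an ATS with chance, of size $|F|^{O(1)}$, meets $\Phi_F$ in $|F|^{O(1)}$ rounds;
\item if a stochastic explicit CGS of size $n$ meets $\Phi_F$ in $T$ rounds, then $nT\ge2^{|F|^{\Omega(1)}}$.
\end{itemize}
\end{theorem}

So Theorem~\ref{thm-seq} has no analogue for structures with chance, if the number of rounds is also to remain quasi-polynomial.

\section{The sizes of the translations}\label{sec-sizes}

We return to translations up to alternating bisimulation. Those from explicit CGSs to the other two models, and the one from ATSs to implicit CGSs, are polynomial~\cite{LMO08}. We treat the remaining three.

\subsection{Translating implicit CGSs}

\begin{proposition}\label{prop-implicit}
Every implicit CGS of size $n$ is alternating-bisimilar to an explicit CGS and to an ATS of size $2^{O(n)}$. For both targets, size $2^{\Omega(n)}$ is necessary in the worst case, even for implementations.
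\end{proposition}

\begin{proof}
At a given location, the moves of an agent that occur in no guard are interchangeable, and we keep only one of them. An agent with $a$ moves occurring in the guards is left with at most $a+1\le2^a$ moves. Each location then has at most $2^n$ profiles. This gives the explicit CGS, and the polynomial translation gives the ATS.

The lower bound for ATSs is Theorem~\ref{thm-main}. It carries over to explicit CGSs through the same polynomial translation.
\end{proof}

\subsection{Translating ATSs}

A location $q$ is a successor of $\ell$ in an ATS if and only if every agent has a move at $\ell$ that contains $q$. We \emph{reduce} $\ell$ by deleting all other locations from the moves at $\ell$, and merging moves of the same agent that become equal. This takes polynomial time and changes the outcome of no profile.

Part (b) of the next lemma is, for two moves per agent, a case of Tarsi's lemma~\cite{AL86}.

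\begin{lemma}\label{lem-active}
At a reduced location with $s$ successors:
\begin{enumerate}
\item[(a)] no move of an agent is strictly contained in another move of that agent;
\item[(b)] at most $s-1$ agents are active.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose that $m\subsetneq m'$, and take $q\in m'\setminus m$. Let all other agents play moves that contain $q$. With $m'$ the intersection is $\{q\}$, so with $m$ it is empty, which is impossible.

For (b), we work with real functions on the set of successors. Let $w_i(q)>0$ be the fraction of the moves of $A_i$ that contain $q$. Every profile $(m_i)_i$ satisfies
\[
\sum_q\prod_i\one_{m_i}(q)=1 .
\]
By averaging, this identity remains true when any of the factors $\one_{m_i}$ are replaced by $w_i$. In particular, $\pi=\prod_iw_i$ is a probability distribution with full support.

For each active agent $A_i$, choose a move $m_i$ and put $g_i=\one_{m_i}/w_i$. The identity gives $\mathbb E_\pi[g_i]=1$, and $\mathbb E_\pi[g_ig_j]=1$ for $i\ne j$. So the constant function $1$ and the functions $g_i-1$ are pairwise orthogonal with respect to $\pi$. None of them is zero, since $w_i=\one_{m_i}$ would mean that $m_i$ is the only move of $A_i$. They lie in a space of dimension $s$, which proves (b).
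\end{proof}

\begin{proposition}\label{prop-sqrt}
Every ATS of size $n$ can be translated in time $2^{O(\sqrt n)}$ into an alternating-bisimilar explicit CGS with at most $\exp(2\sqrt n)$ profiles at each location.
\end{proposition}

\begin{proof}
We reduce every location and write down its table. The identity is an alternating bisimulation, so it remains to count the profiles at a reduced location.

Let $A_1,\dots,A_a$ be the active agents, and assume $a\ge1$. Let $m_i$ be a smallest move of $A_i$, and number the agents so that $|m_1|\le\dots\le|m_a|$. We claim that $|m_j|\ge j/2$ for all $j$.

For $i\neq i'$, say that $A_{i'}$ \emph{respects} $A_i$ if every move of $A_{i'}$ contains $m_i$. Restrict $A_i$ to the single move $m_i$ and reduce again. The successors are now the elements of $m_i$. Any other agent that is now inactive has $m_i$ as its only move, so it respects $A_i$. By Lemma~\ref{lem-active}(b), at most $|m_i|-1$ other agents fail to respect $A_i$.

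On the other hand, two active agents $A_i$ and $A_{i'}$ cannot respect each other. Otherwise $m_i\subseteq m_{i'}\subseteq m$ for every move $m$ of $A_i$, contrary to Lemma~\ref{lem-active}(a). Counting the pairs among $A_1,\dots,A_j$ gives $\binom j2\le j(|m_j|-1)$, which proves the claim.

Let $n_j$ be the sum of the cardinalities of the moves of $A_j$, so that $\sum_jn_j\le n$. By the claim, $A_j$ has at most $2n_j/j$ moves. The inequality of arithmetic and geometric means and the bound $a!\ge(a/\mathrm e)^a$ show that the number of profiles is at most
\[
\prod_{j=1}^a\frac{2n_j}{j}\;\le\;\frac{(2n/a)^a}{a!}\;\le\;\Bigl(\frac{2\mathrm en}{a^2}\Bigr)^{a}\;\le\;\exp\bigl(2\sqrt{2n/\mathrm e}\bigr)\;\le\;\exp(2\sqrt n).
\]
The third step uses $a\ln(z/a)\le z/\mathrm e$ with $z=\sqrt{2\mathrm en}$.
\end{proof}

The order of the exponent cannot be improved.

\begin{proposition}\label{prop-sqrt-lower}
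For every $k$, there is an ATS of size $O(k^2)$ such that every alternating-bisimilar explicit CGS has size at least $2^k$.
\end{proposition}

\begin{proof}
The initial location has successors $q_1,\dots,q_{k+1}$, where $q_i$ is labelled with $p_i$ and carries a self-loop. For $i\le k$, agent $A_i$ may \emph{stop}, with the move $\{q_1,\dots,q_i\}$, or \emph{pass}, with the move consisting of all successors except $q_i$. A profile leads to $q_i$ for the least $i$ such that $A_i$ stops, and to $q_{k+1}$ if all agents pass.

Agent $A_i$ can avoid $p_i$ at the next step, and the empty coalition cannot. So all $k$ agents are active at any bisimilar location.
\end{proof}

Propositions~\ref{prop-implicit}, \ref{prop-sqrt} and~\ref{prop-sqrt-lower} answer the question left open in~\cite{LMO08}:

\begin{theorem}\label{thm-sizes}
In the worst case over structures of size at most $n$, the least size of an alternating-bisimilar structure is:
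\begin{enumerate}
\item $2^{\Theta(n)}$ from implicit CGSs to explicit CGSs;
\item $2^{\Theta(n)}$ from implicit CGSs to ATSs;
\item $2^{\Theta(\sqrt n)}$ from ATSs to explicit CGSs.
\end{enumerate}
\end{theorem}

\begin{corollary}
An ATL formula $\varphi$ can be checked on an ATS of size $n$ in time $2^{O(\sqrt n)}\cdot|\varphi|$. Under the Exponential Time Hypothesis, this cannot be done in time $2^{o(\sqrt n)}\cdot|\varphi|^{O(1)}$.
\end{corollary}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop-sqrt} and then the algorithm of~\cite{AHK02}, which is linear in the table and in the formula.

The reduction from 3SAT in~\cite[Section~3.3]{LMO08} maps an instance with $v$ variables and $c$ clauses to an ATS of size $O(vc)$ and a formula of size $O(v)$. The faster algorithm would thus solve 3SAT in time $2^{o(v+c)}$, which the hypothesis excludes~\cite{IPZ01}.
\end{proof}

\subsection{Exact preservation with intermediate steps}

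The translation of Theorem~\ref{thm-seq} is far smaller than $2^{\Omega(\sqrt n)}$. It uses intermediate steps, and it lets coalitions gain objectives. Intermediate steps alone would not suffice.

\begin{proposition}\label{prop-clique}
There is a family of ATSs of unbounded size $n$, each with a location $\ell$, that has the following property. If a location of an explicit CGS over the same agents satisfies exactly the same formulas $\Diam A\mathbf F\,\goal$ as $\ell$, for $A\subseteq\Agt$, then that CGS has size $2^{n^{\Omega(1)}}$.
\end{proposition}

\begin{proof}
Let $c=\lfloor v^{1/4}\rfloor$. Monotone boolean circuits that detect a $c$-clique in a graph on $v$ vertices have size $2^{\Omega(\sqrt c)}$~\cite{AB87}.

The ATS has $c$ \emph{selectors}, each of which picks a vertex, and a \emph{challenger}, which picks two selectors. It also has one agent for each pair of vertices, which answers yes or no. A successor of $\ell$ records the two challenged selectors, their vertices and, if these are distinct, the answer of the agent for that pair. It is labelled with $\goal$ if it records the answer yes, and it carries a self-loop. Each move is the set of records compatible with it. This is an ATS of size $v^{O(1)}$. For a graph $H$, the coalition formed by the selectors and the edges of $H$ can enforce $\mathbf F\,\goal$ if and only if $H$ has a $c$-clique.

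Now take an explicit CGS with $N$ locations, and let the boolean input $z_i$ indicate whether $A_i\in A$. We compute the sets~\eqref{eq-until} for $\Diam A\mathbf F\,\goal$ by gates $g(q,t)$, for $t\le N$. If $q$ is labelled with $\goal$, these gates are true. Otherwise $g(q,0)$ is false and
\[
g(q,t+1)=\bigvee_{(B,m)}\Bigl(\bigwedge_{A_i\in B}z_i\ \wedge\bigwedge_{q'\in\Next(q,B,m)}g(q',t)\Bigr),
\]
where $B$ is a set of agents active at $q$ and $m$ is a joint move of $B$. An active agent with $a$ moves contributes a factor $a+1\le a^2$ to the number of pairs $(B,m)$, so there are at most $e(q)^2$ pairs. This is a monotone circuit of size polynomial in that of the CGS. After setting the inputs of the selectors to true and that of the challenger to false, it detects $c$-cliques.
\end{proof}

\section{Conclusion}

We have determined the worst-case sizes of the three exponential translations between ATSs, explicit CGSs and implicit CGSs. The advantage of implicit CGSs is as large as it can be, and it survives intermediate steps and the restriction to single agents. The reason is that an ATS or an explicit CGS contains a proof, in a weak proof system, that the abilities of its agents are compatible with one another. An implicit CGS does not have to contain such a proof.

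We have not decided whether the quasi-polynomial bound of Theorem~\ref{thm-seq} can be made polynomial. If every assignment falsifies exactly one clause of $F$, then $\mathcal C_F$ is an ATS on the same locations. By Proposition~\ref{prop-res-lower}, a polynomial bound would therefore give polynomial resolution refutations for all unsatisfiable hitting formulas. Whether these exist is left open in~\cite{PS23,FHRSV24}.

\end{document}
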